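# Optimality of Rademacher Tensor Train Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhshan and Rabusseau proved that a random projection whose rows are independent Rademacher tensor trains (TT) of order $N$ and rank $R$ embeds $m$ tensors once $k\gtrsim\varepsilon^{-2}(1+2/R)^N\log^{2N}(m/\delta)$. We replace this condition by $k\gtrsim K$ for an explicit, smaller $K$. For large mode sizes, we prove that *no random linear map with rows of TT rank $R$ does better*, however its rows are distributed or correlated. The bounds match up to an absolute constant if $R\ge N$ or $\log(m/\delta)\ge N^2\log N$, and up to a factor $O(e^{16N/R})$ otherwise. For every mode size $d$, we also identify the input that maximizes all even moments of the Rademacher projection. This lowers the base $1+2/R$ in the variance to an explicit, sharp $\lambda\le1+2/R-2/(dR^2)$. As a result, Rademacher cores can need exponentially fewer rows than Gaussian cores.

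## 1 Introduction

The tensor train format [13] stores a tensor of order $N$ with a number of parameters linear in $N$, and inner products can be computed directly in this format. It is therefore a natural way to represent the rows of a Johnson–Lindenstrauss transform (JLT) [10] on high-order tensors. Rakhshan and Rabusseau introduced such a random projection (RP) with Gaussian cores [15] and then with Rademacher cores [16]. With $L=\log(m/\delta)$, the main results of [16] are the variance bound $(3(1+2/R)^{N-1}-1)/k$ and the sufficient embedding size
$$k\gtrsim\varepsilon^{-2}(1+2/R)^NL^{2N}.\tag{1}$$

Later work has concentrated on Gaussian cores. Camaño et al. [4] computed the fourth moments exactly. Cazeaux et al. [5] obtained subspace embeddings from the TTStack sketch, whose rows share cores. Closest to our upper bound, Bujanović, Kressner and Olić [3] found all worst-case even moments of a Gaussian TT. They deduced that $k=O(\varepsilon^{-2}L)$ suffices when $R\gtrsim NL$, and noted the log-normal growth of the moments when $R\asymp N$. Lower bounds are known for particular tensorized distributions [1, 2, 4, 6]. These leave open whether other cores, or correlated rows, could give a smaller embedding at the same rank.

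We make two contributions. First, we determine the best embedding size over *all* maps with rows of TT rank $R$, to the precision stated in the abstract, and show that the Rademacher RP attains it (Theorems 1 and 6). In the limit of large modes, the same map exactly minimizes every even moment in the worst case (Theorem 4). Second, we prove a sharp Khintchine inequality for Rademacher tensor trains with arbitrary mode sizes (Theorem 5). It gives the exact worst-case variance and an embedding guarantee that fails for Gaussian cores.

## 2 Preliminaries

Tensors are written $\mathcal X,\mathcal T$, the outer product is $\circ$, and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ of a vector or tensor is Euclidean. For matrices we write $\|\cdot\|_F$ and $\|\cdot\|_{op}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only, and $g$ is a standard normal variable.

### 2.1 Tensors

Fix $N\ge2$ and $R\ge1$. Set $R_0=R_N=1$ and $R_n=R$ otherwise. Cores $\mathcal G^n\in\mathbb R^{R_{n-1}\times d_n\times R_n}$ define the tensor $\langle\!\langle\mathcal G^1,\dots,\mathcal G^N\rangle\!\rangle$ with entries $\mathcal G^1_{:,i_1,:}\cdots\mathcal G^N_{:,i_N,:}$. Such tensors are said to have *TT rank at most $R$*. Equivalently, each unfolding that separates the first $n$ modes from the rest has rank at most $R$ [13]. Contracting the first mode with a vector preserves this property.

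### 2.2 Random Projections

Let $0<\varepsilon\le1$, $0<\delta\le1/3$ and $L=\log(m/\delta)\ge1$. A random linear map $f:\mathbb R^{d_1\times\dots\times d_N}\to\mathbb R^k$ is an *$(\varepsilon,\delta,m)$-JLT* if, for every set $P$ of at most $m$ tensors,
$$\mathbb P\big(\|f(\mathcal X)\|^2=(1\pm\varepsilon)\|\mathcal X\|^2\text{ for all }\mathcal X\in P\big)\ge1-\delta .$$

Let $\rho_n\sim\chi^2_{R_n}/R_n$ be independent, and put $W=\rho_1\cdots\rho_{N-1}$ and $Z=W\rho_N$. For integers $q\ge0$,
$$w_q:=\mathbb EW^q=\prod_{j=0}^{q-1}\Big(1+\frac{2j}R\Big)^{N-1},\qquad M_q:=\mathbb EZ^q=(2q-1)!!\,w_q .$$
In particular $M_2=3(1+2/R)^{N-1}$. The embedding size in our results is
$$K=\frac{M_2L}{\varepsilon^2}+\min_{q\ge2}J_q,\qquad J_q=\Big(\frac{M_q\,e^L}{\varepsilon^q}\Big)^{1/(q-1)},\tag{2}$$
where the minimum is over integers. Section 4 gives simple estimates of $K$. We also write $\Psi_q=\mathbb E\big(\frac1k\sum_{i\le k}Z_i\big)^q$ for independent copies $Z_i$ of $Z$.

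## 3 Random Projections with Low Rank Rows

### 3.1 Arbitrary Projections with Tensor Train Rows

We begin with the limits of the TT structure itself.

**Definition 1.** A *rank $R$ map* is a random linear map $f(\mathcal X)=(\langle\mathcal T_i,\mathcal X\rangle)_{i\in[k]}$ in which every $\mathcal T_i$ has TT rank at most $R$. The joint law of the rows is arbitrary.

This class contains the TT and CP projections of [15], the matrix product operator projections studied in [16], and TTStack. With $R=1$ it contains all Khatri–Rao and Kronecker sketches.

**Theorem 1.** *Let $\varepsilon\le1/6$, $L\ge10$ and $d_n\ge256NL/\varepsilon^2$ for all $n$. If a rank $R$ map into $\mathbb R^k$ is an $(\varepsilon,\delta,m)$-JLT, even just for sets of rank-one tensors, then:*

- *$k\gtrsim K$ if $R\ge N$ or $L\ge N^2\log N$;*
- *$k\gtrsim\varepsilon^{-2}M_2L$ if $L\ge20N/R$;*
- *$k\gtrsim e^{-16N/R}K$ in all cases.*

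*Proof.* We average over random inputs, as in the unstructured lower bound of [11]. Random rank-one tensors have also served as hard instances for Kronecker queries [12].

Let $\mathbf g_n\sim\mathcal N(0,\mathbf I_{d_n})$ be independent. Write $\mathcal T^{(n)}$ for the contraction of the first $n$ modes of $\mathcal T$ with $\mathbf g_1,\dots,\mathbf g_n$. We use two lemmas. The first says that on such an input, every fixed TT fluctuates at least as much as a Gaussian TT does.

**Lemma 2.** *If $\mathcal T$ is deterministic with TT rank at most $R$, then $\|\mathcal T^{(N-1)}\|^2$ has the law of $VW$ for some $V\ge0$ independent of $W$.*

*Proof.* We use induction on the order. For order one nothing is contracted and $W=1$.

In general, the linear map $\mathbf g_1\mapsto\mathcal T^{(1)}$ has rank at most $R$. By the singular value decomposition, $\mathcal T^{(1)}$ has the law of $\Gamma\mathbf h$, where $\mathbf h\sim\mathcal N(0,\mathbf I_R)$ and $\Gamma$ is linear with the same range. Every tensor in this range has order $N-1$ and TT rank at most $R$.

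Write $\mathbf h=\sqrt{\rho_1}\,\boldsymbol\omega$, with $\boldsymbol\omega$ uniform on the sphere of radius $\sqrt R$ and independent of $\rho_1$. Then $\|\mathcal T^{(N-1)}\|^2$ is distributed as $\rho_1$ times the squared norm of the contraction of $\Gamma\boldsymbol\omega$ with $\mathbf g_2,\dots,\mathbf g_{N-1}$. Apply the induction hypothesis conditionally on $\boldsymbol\omega$. ∎

**Lemma 3.** *Let $\mathbf A$ be positive semidefinite, $\mathbf g$ a standard Gaussian vector and $0<\eta\le1/2$. Put $\pi=\mathbb P(|\mathbf g^{\mathsf T}\mathbf A\mathbf g-1|>\eta)$. Then*

*(a) $\pi\ge\frac13\mathbb P(\|\mathbf A\|_{op}\,g^2>4\eta)$;*

*(b) $\pi\ge\frac1{16}\exp(-4\eta^2/\|\mathbf A\|_F^2)$;*

*(c) $\pi\ge\frac12$ if $\operatorname{tr}\mathbf A<\frac14$.*

*Proof.* Write the quadratic form as $S=\sum_j\sigma_jg_j^2$ with $\sigma_1=\|\mathbf A\|_{op}$. For any $S'$ with the same law as $S$, we have $2\pi\ge\mathbb P(|S-S'|>2\eta)$.

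For (a), obtain $S'$ by resampling $g_1$. Then
$$\pi\ge\mathbb P(\sigma_1g_1^2>4\eta,\ g_1'^2\le g_1^2/2)\ge\mathbb P(\sigma_1g_1^2>4\eta)\,\mathbb P(g_1'^2\le g_1^2/2),$$
because both events become more likely as $g_1^2$ grows. The last factor is $\frac2\pi\arctan2^{-1/2}>\frac13$, where here $\pi$ is the usual constant.

For (b), take $S'$ independent of $S$. Since $g_j^2-g_j'^2$ has the law of $2g_jg_j'$, the difference $S-S'$ has the law of $2g\sqrt Q$, with $Q=\sum_j\sigma_j^2g_j^2$ independent of $g$. As $\mathbb EQ^2\le3(\mathbb EQ)^2$, the Paley–Zygmund inequality gives $\mathbb P(Q\ge\|\mathbf A\|_F^2/4)\ge3/16$. Moreover, for $x\ge0$,
$$\mathbb P(|g|>x)=2\,\mathbb E\big[\mathbf 1_{g>0}e^{-xg-x^2/2}\big]\ge2e^{-x^2}\,\mathbb E\big[\mathbf 1_{g>0}e^{-g^2/2}\big]=e^{-x^2}/\sqrt2 .$$
Take $x=2\eta/\|\mathbf A\|_F$ and use $3/(32\sqrt2)>1/16$.

Part (c) is Markov's inequality. ∎

*Step 1: reduction to a fixed map.* Let $D=\prod_nd_n$ and $\mathcal Y=D^{-1/2}\mathbf g_1\circ\dots\circ\mathbf g_N$. Let $P$ consist of $m$ independent copies of $\mathcal Y$. By Fubini's theorem, some realization of $f$ succeeds on $P$ with probability at least $1-\delta\ge e^{-2\delta}$. Fix this realization. Its failure probability on a single copy is at most $2\delta/m=2e^{-L}$.

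We next check that $\|\mathcal Y\|$ is close to one. The function $\varphi(s)=\log\mathbb E(\chi^2_d/d)^s$ vanishes at $0$ and $1$. Its second derivative is the trigamma function at $d/2+s$, which is at most $8/d$ when $d\ge4$ and $s\ge-d/4$. Hence $\varphi(s)\le8s^2/d$ for $1\le|s|\le d/4$. Chernoff's bound with $s=\pm8L/\varepsilon$ gives
$$\mathbb P\big(\big|\log\|\mathcal Y\|^2\big|>\varepsilon/2\big)\le2e^{2L-4L}\le e^{-L}.$$

Put $\eta=3\varepsilon$, $\mathbf v_i=D^{-1/2}\mathcal T_i^{(N-1)}$ and $\mathbf A=\sum_i\mathbf v_i\mathbf v_i^{\mathsf T}$. Then $\|f(\mathcal Y)\|^2=\mathbf g_N^{\mathsf T}\mathbf A\mathbf g_N$, with $\mathbf A$ independent of $\mathbf g_N$, and
$$\mathbb P\big(|\mathbf g_N^{\mathsf T}\mathbf A\mathbf g_N-1|>\eta\big)\le3e^{-L}.\tag{3}$$
The variables $Y_i=\|\mathbf v_i\|^2$ satisfy
$$\operatorname{tr}\mathbf A=\sum_iY_i,\qquad\|\mathbf A\|_F^2\ge\sum_iY_i^2,\qquad\|\mathbf A\|_{op}\ge\max_iY_i .$$
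By Lemma 2, $Y_i$ has the law of $V_iW$. Only these marginal laws will be used, so dependence between rows plays no role.

*Step 2: the factors $V_i$ are not too small.* Let $B=8\eta^2/L\le1/5$. By (3) and Lemma 3(b,c),
$$\mathbb P\Big(\sum_iY_i^2>B\Big)\le48e^{-L/2},\qquad\mathbb P\Big(\sum_iY_i<\tfrac14\Big)\le6e^{-L}.\tag{4}$$
Since $L\ge10$, with probability at least $1/2$ neither event occurs. In that case $\sum_i\min(Y_i,2B)\ge1/8$, because $\min(y,2B)\ge y-y^2/(8B)$.

Set $\bar V_i=\min(V_i,2B)$. Jensen's inequality in $W$, whose mean is one, gives
$$\sum_i\mathbb E\bar V_i\ge\sum_i\mathbb E\min(Y_i,2B)\ge\frac1{16},\qquad\text{so}\qquad k\ge\frac1{32B}=\frac L{256\eta^2}.\tag{5}$$

*Step 3: the first term of $K$.* Let $u=2w_3/w_2$, so that $\mathbb E[W^2\mathbf 1_{W\le u}]\ge w_2-w_3/u=w_2/2$. We have $\min(V_iW,2Bu)\ge\bar V_iW\mathbf 1_{W\le u}$. Also $\sum_i\mathbb E\bar V_i^2\ge1/(256k)$, by (5) and Cauchy–Schwarz. Together with (4), this gives
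$$\frac{w_2}{512k}\le\mathbb E\sum_i\min(Y_i,2Bu)^2\le B+192\,e^{-L/2}kB^2u^2 .$$

If $L\ge20N/R$, then $u^2w_2\le4e^{10N/R}\le4e^{L/2}$. Thus $x=kB/w_2$ satisfies $x+768x^2\ge1/512$, which forces $x\ge1/1024$. Hence $k\gtrsim\varepsilon^{-2}M_2L$.

If $L<20N/R$, then (5) still gives $k\gtrsim e^{-2N/R}\varepsilon^{-2}M_2L$. In this case $N/R$ is bounded by an absolute constant whenever $R\ge N$ or $L\ge N^2\log N$.

*Step 4: the second term of $K$.* By (5), some $i$ has $\mathbb E\bar V_i\ge1/(16k)$. Since $\bar V_i\le1$, it follows that $\mathbb P(V_i\ge\frac1{32k})\ge\frac1{32k}$. Lemma 3(a) and (3) give $\mathbb P(V_iZ>4\eta)\le9e^{-L}$, with $Z$ independent of $V_i$. Therefore
$$\mathbb P(Z>t)\le288\,ke^{-L},\qquad t:=128\eta k=384\varepsilon k .$$
By (5), $t^2\ge k\ge1$.

The ratios $r_j=M_{j+1}/M_j=(2j+1)(1+2j/R)^{N-1}$ increase from $r_0=1$ to infinity. Let $s\ge1$ be the least integer with $r_s\ge4t$, and put $q=s+1$.

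Under the probability measure with density $Z^q/M_q$, the means of $Z$ and $1/Z$ are $r_q$ and $1/r_s$. By Markov's inequality, this measure gives mass at least $1/2$ to $\{r_s/4<Z<4r_q\}$. Hence $M_q/2\le(4r_q)^q\,\mathbb P(Z>t)$, and so
$$M_qe^L\le576\,k\,(4r_q)^q.\tag{6}$$

Put $\kappa=r_{s+1}/r_{s-1}$. Minimality of $s$ gives $r_q<4\kappa t$, so (6) implies $J_q^{\,s}\le576k(6144\kappa k)^{s+1}$. Using $k\le t^2\le r_s^2$, we obtain
$$J_q\lesssim\kappa^2k^{1+2/s}\le\kappa^2r_s^{4/s}\,k.\tag{7}$$
We always have $\kappa\le5e^{4N/R}$ and $r_s^{1/s}\le3e^{2N/R}$. Thus $J_q\lesssim e^{16N/R}k$. With Step 3, this proves the general bound and the case $R\ge N$.

Finally, suppose $L\ge N^2\log N$. Since $r_j/r_{j-1}\le\big(\frac{2j+1}{2j-1}\big)^N\le e^{2N/j}$,
$$\frac{r_q^q}{M_q}=\prod_{j=1}^q\Big(\frac{r_j}{r_{j-1}}\Big)^j\le e^{2Nq},\qquad k\le r_s^2\le(2s+1)^{2N}\le e^{4Ns}.$$
Now (6) yields $L\le13Ns$, so $s\ge(N\log N)/13$. Both $\kappa\le e^{4N/s}$ and $r_s^{1/s}\le(2s+1)^{N/s}$ are then bounded by absolute constants, and (7) gives $J_q\lesssim k$. ∎

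Some condition on the mode sizes is necessary, since the identity is a rank one map with $k=D$. If we only know that $d_n\ge2$, we can merge consecutive modes into groups of size at least $\ell=\lceil\log_2(256NL/\varepsilon^2)\rceil$. This does not increase TT ranks. Theorem 1 then holds with $\lfloor N/\ell\rfloor$ in place of $N$, provided this is at least $2$.

For moments, the same idea gives exact constants.

**Theorem 4.** *Let $f$ be a rank $R$ map with $\mathbb E\|f(\mathcal X)\|^2=\|\mathcal X\|^2$ for all $\mathcal X$. For every integer $q\ge2$,*
$$\sup_{\|\mathcal X\|=1}\mathbb E\|f(\mathcal X)\|^{2q}\ \ge\ \Psi_q\prod_{n=1}^N\prod_{j=0}^{q-1}\Big(1+\frac{2j}{d_n}\Big)^{-1}.$$

*Proof.* We use the Gaussian product inequality of Ouimet and Greaves [14]: every centered real Gaussian vector $(y_i)$ satisfies $\mathbb E\prod_i|y_i|^{\alpha_i}\ge\prod_i\mathbb E|y_i|^{\alpha_i}$ for all $\alpha_i>0$. No other proof in this paper uses it, and for $q=2$ Isserlis' formula suffices.

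The inequality extends to jointly Gaussian centered vectors $\mathbf y_i$ and integers $p_i\ge0$:
$$\mathbb E\prod_i\|\mathbf y_i\|^{2p_i}\ge\prod_i\mathbb E\|\mathbf y_i\|^{2p_i}.$$
To see this, write $(2p_i-1)!!\,\|\mathbf y_i\|^{2p_i}=\mathbb E_{\mathbf h_i}\langle\mathbf h_i,\mathbf y_i\rangle^{2p_i}$ with independent standard Gaussian vectors $\mathbf h_i$, and condition on the $\mathbf h_i$.

Fix a realization of $f$ and condition on $\mathbf g_1,\dots,\mathbf g_{n-1}$. The tensors $\mathcal T_i^{(n)}$ are then jointly Gaussian. The covariance of $\mathcal T_i^{(n)}$ has rank at most $R_n$ and trace $\|\mathcal T_i^{(n-1)}\|^2$. As in Lemma 2, $\|\mathcal T_i^{(n)}\|^2$ is distributed as $\rho_n$ times an independent variable whose mean is this trace. The product inequality and Jensen's inequality give
$$\mathbb E_{\mathbf g_n}\prod_i\|\mathcal T_i^{(n)}\|^{2p_i}\ge\prod_i\|\mathcal T_i^{(n-1)}\|^{2p_i}\,\mathbb E\rho_n^{p_i}.$$

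Iterate over $n$ and sum with the multinomial theorem. With $\mathcal Y$ as in Step 1 above and $c_i=\|\mathcal T_i\|^2/D$,
$$\mathbb E_{\mathcal Y}\|f(\mathcal Y)\|^{2q}\ge\mathbb E\Big(\sum_ic_iZ_i\Big)^q\ge\Big(\sum_ic_i\Big)^q\Psi_q .$$
The last inequality holds because the middle expression is convex and symmetric in the nonnegative weights $c_i$.

Expected isometry implies $\mathbb E_f\sum_ic_i=1$, so $\mathbb E\|f(\mathcal Y)\|^{2q}\ge\Psi_q$. The left side is at most the supremum in the statement times $\mathbb E\|\mathcal Y\|^{2q}=\prod_{n,j}(1+2j/d_n)$. ∎

### 3.2 Tensor Train Projections with Rademacher Cores

We now turn to the map of [16].

**Definition 2.** Let $\mathcal T=R^{-(N-1)/2}\langle\!\langle\mathcal G^1,\dots,\mathcal G^N\rangle\!\rangle$, where all core entries are independent uniform signs. The *TT Rademacher RP* is
$$f_{\mathrm{TT}(R)}(\mathcal X)=k^{-1/2}(\langle\mathcal T_i,\mathcal X\rangle)_{i\in[k]},$$
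where the $\mathcal T_i$ are independent copies of $\mathcal T$.

The factor $R^{-(N-1)/2}$ is applied once, so that $\mathbb E\langle\mathcal T,\mathcal X\rangle^2=\|\mathcal X\|^2$. Let $\mathcal U$ be the *flat* unit tensor, all of whose entries equal $(d_1\cdots d_N)^{-1/2}$, and put
$$\mu_q=\mathbb E\langle\mathcal T,\mathcal U\rangle^{2q}.$$
The next theorem says that $\mathcal U$ is the worst input.

**Theorem 5.** *For all mode sizes, every unit tensor $\mathcal X$ and every integer $q\ge1$,*
$$\mathbb E\langle\mathcal T,\mathcal X\rangle^{2q}\le\mu_q\le M_q .$$
*In particular, $\max_{\|\mathcal X\|=1}\operatorname{Var}\|f_{\mathrm{TT}(R)}(\mathcal X)\|^2=(\mu_2-1)/k$. If all $d_n=d$, then*
$$\tfrac12\lambda^{N-1}\le\mu_2\le3\lambda^{N-1},\qquad\lambda\le1+\frac2R-\frac2{dR^2},$$
*where $\lambda$ is the larger root of*
$$x^2-\Big(1+\frac2R-\frac2{dR}\Big)x-\frac{2(R-1)}{dR^2}.\tag{8}$$

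*Proof.* For independent signs $\xi_l$ and $t_l\ge0$, let $\Phi_p(\mathbf t)=\mathbb E(\sum_l\xi_l\sqrt{t_l})^{2p}$. We use two properties of $\Phi_p$.

(i) It is a polynomial in $\mathbf t$ with nonnegative coefficients.

(ii) Replacing a group of coordinates by their average does not decrease it.

Property (i) follows by expansion. Property (ii) is due to Efron [8] and Eaton [7]. To see it, note that
$$\mathbb E(\xi_1\sqrt{t_1}+\xi_2\sqrt{t_2})^{2l}=\mathbb E(t_1+t_2+2\xi_1\sqrt{t_1t_2})^l$$
is nondecreasing in $t_1t_2$ when $t_1+t_2$ is fixed. The function $\Phi_p$ is a nonnegative combination of such terms. So moving two coordinates closer at fixed sum does not decrease $\Phi_p$, and finitely many such moves equalize a group.

*The extremal tensor.* For a tensor $\mathcal X$ of order $n$ with last-mode slices $\mathcal X_{:i}$, define $v^n(\mathcal X)\in\mathbb R^{R_n}$ by $v^0(x)=x$ and
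$$v^n_j(\mathcal X)=R_n^{-1/2}\sum_{i,\alpha}\mathcal G^n_{\alpha ij}\,v^{n-1}_\alpha(\mathcal X_{:i}).$$
Then $v^N(\mathcal X)=\langle\mathcal T,\mathcal X\rangle$. Let $u^n$ be the value of $v^n$ on the flat unit tensor of order $n$. We prove by induction on $n$ the stronger statement
$$\mathbb E\prod_{a=1}^pv^n_{j_a}(\mathcal X_a)^2\le\mathbb E\prod_{a=1}^p(u^n_{j_a})^2\tag{9}$$
for all $p$, all unit tensors $\mathcal X_a$ and all indices $j_a$. It is trivial for $n=0$.

For the induction step, let $p_j=\#\{a:j_a=j\}$. Whenever $p_j>0$, the AM–GM inequality gives
$$\prod_{a:j_a=j}v^n_j(\mathcal X_a)^2\le\frac1{p_j}\sum_{a:j_a=j}v^n_j(\mathcal X_a)^{2p_j}.$$
It therefore suffices to bound $\mathbb E\prod_jv^n_j(\mathcal X_j)^{2p_j}$, with one unit tensor for each $j$.

Write the $i$-th slice of $\mathcal X_j$ as $x_{ji}\mathcal X_{ji}$, where $\|\mathcal X_{ji}\|=1$ and $\sum_ix_{ji}^2=1$. Given the first $n-1$ cores, different values of $j$ involve independent signs. Hence
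$$\begin{aligned}
\mathbb E\prod_jv^n_j(\mathcal X_j)^{2p_j}
&=R_n^{-p}\,\mathbb E\prod_j\Phi_{p_j}\Big(\big(x_{ji}^2\,v^{n-1}_\alpha(\mathcal X_{ji})^2\big)_{i,\alpha}\Big)\\
&\le R_n^{-p}\,\mathbb E\prod_j\Phi_{p_j}\Big(\big(x_{ji}^2(u^{n-1}_\alpha)^2\big)_{i,\alpha}\Big)\\
&\le R_n^{-p}\,\mathbb E\prod_j\Phi_{p_j}\Big(\big((u^{n-1}_\alpha)^2/d_n\big)_{i,\alpha}\Big)=\mathbb E\prod_j(u^n_j)^{2p_j}.
\end{aligned}$$
The first inequality applies the induction hypothesis to each monomial, using (i). The second applies (ii) for each $\alpha$. This proves (9), and taking $n=N$ gives the bound by $\mu_q$.

*Comparison with $M_q$.* Given $u^{n-1}$, the coordinates of $u^n$ are independent Rademacher sums of variance $\|u^{n-1}\|^2/R_n$. Their even moments are at most the Gaussian ones. Thus $\mathbb E\|u^n\|^{2q}\le\mathbb E\rho_n^q\;\mathbb E\|u^{n-1}\|^{2q}$, and $\mu_q\le M_q$.

*The value of $\mu_2$.* Let $a_n=\mathbb E\|u^n\|^4$ and $b_n=\mathbb E\sum_j(u^n_j)^4$, so that $a_0=b_0=1$ and $\mu_2=a_N$. From $\Phi_2(\mathbf t)=3(\sum_lt_l)^2-2\sum_lt_l^2$ we obtain
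$$\begin{pmatrix}a_n\\b_n\end{pmatrix}=\begin{pmatrix}1+2/R_n&-2/(d_nR_n)\\3/R_n&-2/(d_nR_n)\end{pmatrix}\begin{pmatrix}a_{n-1}\\b_{n-1}\end{pmatrix}.$$
This determines $\mu_2$ for all mode sizes.

Now let $d_n=d$. For $n<N$ the matrix has characteristic polynomial (8), which we write as $x^2-\alpha x-\gamma$ with $\alpha\ge1$ and $0\le\gamma\le1/2$. Its roots satisfy $\lambda\ge\alpha$ and $-\gamma\le\lambda'\le0$. Hence $a_1=\alpha\in[\lambda/2,\lambda]$.

The Cayley–Hamilton recurrence $a_n=\alpha a_{n-1}+\gamma a_{n-2}$ then gives $\lambda^n/2\le a_n\le\lambda^n$ for $n<N$. Since $0\le b_{N-1}\le a_{N-1}$, we also have $a_{N-1}\le a_N\le3a_{N-1}$.

Finally, evaluating (8) at $1+2/R$ gives $(1+2/R-\lambda)(1+2/R-\lambda')=6/(dR^2)$. The second factor lies in $(0,3]$, which proves the bound on $\lambda$. ∎

These moments yield the improved embedding theorem.

**Theorem 6.** *For all mode sizes, $f_{\mathrm{TT}(R)}$ is an $(\varepsilon,\delta,m)$-JLT provided that, for some integer $q\ge2$,*
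$$k\ge576\max\Big\{L\max_{2\le s\le q}\Big(\frac{\mu_s}{s!\,\varepsilon^s}\Big)^{\frac1{s-1}},\ \Big(\frac{\mu_qe^L}{\varepsilon^q}\Big)^{\frac1{q-1}}\Big\}.\tag{10}$$
*In particular, $k\ge576K$ suffices.*

*Proof.* Fix a unit tensor $\mathcal X$, and put $Y_i=\langle\mathcal T_i,\mathcal X\rangle^2$ and $t=\varepsilon k$. By a union bound, it suffices to show that $\mathbb P(|\sum_iY_i-k|>t)\le e^{-L}$. We truncate in the manner of Fuk and Nagaev [9], at a level chosen so that no factor depending on $q$ is lost.

Set $\theta=12L/t$ and $\tau=q/(2\theta)$. Condition (10) gives
$$\frac{\theta^s\mu_s}{s!}\le48^{1-s}\,\theta\varepsilon\quad(2\le s\le q),\qquad\frac{k\mu_q}{t^q}\le576^{1-q}e^{-L}.\tag{11}$$
Throughout, $\mathbb EY_i=1$ and $\mathbb EY_i^s\le\mu_s$ by Theorem 5.

*Lower tail.* We have $\mathbb Ee^{-\theta Y_i}\le1-\theta+\theta^2\mu_2/2\le e^{-\theta+\theta\varepsilon/4}$. Hence $\mathbb P(\sum_iY_i<k-t)\le e^{-9L}$.

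*Small summands.* Let $Y_i'=Y_i\mathbf 1_{Y_i\le\tau}$. For $s>q$,
$$\frac{\theta^s\,\mathbb E(Y_i')^s}{s!}\le\frac{\theta^q\mu_q}{q!}\Big(\frac{\theta\tau}q\Big)^{s-q}=2^{q-s}\,\frac{\theta^q\mu_q}{q!}.$$
Therefore
$$\mathbb Ee^{\theta Y_i'}\le1+\theta+2\sum_{s=2}^q\frac{\theta^s\mu_s}{s!}\le e^{\theta+\theta\varepsilon/4},$$
and $\mathbb P(\sum_iY_i'>k+t/2)\le e^{-3L}$.

*Large summands.* Let $Y_i''=Y_i-Y_i'$ and $\beta=k\mu_q/\tau^q$. By (11) and the inequality $(L/q)^qe^{-L}\le e^{-q}$,
$$\beta\le576^{1-q}(24L/q)^qe^{-L}\le e^{-q}.$$
For $1\le s\le q$ we have $\mathbb E(Y_i''/\tau)^s\le\mu_q/\tau^q$. Expand the $q$-th power of the sum and group the terms by their number $j$ of distinct indices. There are at most $\binom kjj^q$ terms in each group, so
$$\mathbb E\Big(\sum_iY_i''/\tau\Big)^q\le\sum_{j\ge1}\frac{j^q\beta^j}{j!}\le2\beta .$$
The last step uses $j^q\beta^{j-1}\le(je^{1-j})^q\le1$. Markov's inequality now gives
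$$\mathbb P\Big(\sum_iY_i''>t/2\Big)\le2^{q+1}k\mu_q/t^q\le e^{-L}/72 .$$
Since $L\ge1$, the three probabilities sum to less than $e^{-L}$.

*Reduction to $K$.* Take $q$ attaining the minimum in (2), and bound $\mu_s$ by $M_s$ in (10). Put $h_s=(M_s/(s!\varepsilon^s))^{1/(s-1)}$. The sequence $M_s/(s!\varepsilon^s)$ has increasing successive ratios, so it is log-convex. It follows that $h_s\le\max(h_2,h_q)$ for $2\le s\le q$. Finally, $Lh_2=M_2L/(2\varepsilon^2)$, and $Lh_q\le J_q$ because $L^{q-1}/q!\le e^L$. ∎

**Corollary 7.** *The TT Rademacher RP is optimal among rank $R$ maps in two senses.*

- *Under the hypotheses of Theorem 1, if $R\ge N$ or $L\ge N^2\log N$, the least embedding size of a rank $R$ JLT is $\asymp K$, and $f_{\mathrm{TT}(R)}$ attains this order.*
- *Fix $N,R,k,q$ and let $\min_nd_n\to\infty$. Among rank $R$ expected isometries, the infimum of $\sup_{\|\mathcal X\|=1}\mathbb E\|f(\mathcal X)\|^{2q}$ tends to $\Psi_q$, and $f_{\mathrm{TT}(R)}$ attains this limit. In particular, the optimal worst-case variance tends to $(3(1+2/R)^{N-1}-1)/k$.*

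*Proof.* The first claim combines Theorems 1 and 6. For the second, Theorem 5 and the multinomial theorem give $\mathbb E\|f_{\mathrm{TT}(R)}(\mathcal X)\|^{2q}\le\Psi_q$ for unit $\mathcal X$. Theorem 4 gives the matching lower bound, and $\Psi_2=1+(M_2-1)/k$. ∎

## 4 Comparisons

We compare the results first with earlier bounds and then with the Gaussian projection. All numbers below are evaluated from the formulas; no simulations were run.

**Earlier bounds.** For each integer $p\ge1$, the AM–GM inequality gives
$$J_{p+1}\le\varepsilon^{-1}(p+2)\Big(1+\frac{p+1}R\Big)^{N-1}(e^L/\varepsilon)^{1/p}.$$
Taking $p=\lfloor L\rfloor$ yields
$$K\lesssim\varepsilon^{-2}L\,(1+2L/R)^{N-1}.$$
Up to an absolute constant, this improves (1) by a factor of at least $L^N$ for every rank. For $R=N$, put $\Lambda=\log(m/(\varepsilon\delta))$ and take $p=\lceil\sqrt\Lambda\rceil$. This gives
$$K\lesssim\varepsilon^{-2}L+\varepsilon^{-1}\sqrt\Lambda\,e^{2\sqrt\Lambda},$$
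which does not depend on $N$.

For fixed $\varepsilon$ and large $L$, no construction can reach $k=O(L)$ with a rank of smaller order than the $NL$ used in [3]. Indeed, suppose $k\le aL$ in Theorem 1, and apply that theorem with rank $R'=\max(R,N)$. For some $p\ge1$ and $a'\lesssim a$,
$$a'L\ge J_{p+1}\ge(p/e)\,e^{L/p}(1+p/R')^{(N-1)/2}.$$
Since $e^{x-1}/x\ge\max(1,x/(2e))$, we get $p\ge L/(2ea')$ and $(N-1)p/R'\le a'^2$. Hence $\max(R,N)\gtrsim NL/a^3$.

**Gaussian cores.** With Gaussian cores and a rank-one unit input, $\|f(\mathcal X)\|^2$ is an average of $k$ independent copies of $Z$, whatever the mode sizes. By Theorem 5, the ratio of the Gaussian to the Rademacher worst-case variance is therefore at least $((1+2/R)/\lambda)^{N-1}$. The table evaluates this for the high-order setting $d=3$, $N=25$ of [16], where an advantage for signs was observed empirically.

| $R$ | 1 | 2 | 5 | 10 |
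|---|---|---|---|---|
| Gaussian base $1+2/R$ | 3 | 2 | 1.4 | 1.2 |
| Rademacher base $\lambda$ | 2.333 | 1.761 | 1.346 | 1.184 |
| Variance ratio is at least | 416 | 21 | 2.5 | 1.3 |

The embedding sizes separate as well. Let $m=1$, $L\ge\max(10,20N/R)$ and $\varepsilon\le e^{-L}/M_3$.

- For Rademacher cores, (10) with $q=3$ shows that $O(\varepsilon^{-2}\lambda^{N-1}L)$ rows suffice.
- For Gaussian cores, the JLT property implies (3) with $\mathbf v_i=\sqrt{W_i/k}\,\mathbf e_i\in\mathbb R^k$, where the $W_i$ are independent copies of $W$. Steps 2 and 3 of the proof of Theorem 1 then force $k\gtrsim\varepsilon^{-2}(1+2/R)^{N-1}L$, for any mode sizes.

For fixed $d$ and $R$, the gap is exponential in $N$.

## 5 Conclusion

For large modes, independent random signs are an optimal way to fill the rows of a TT projection. They give the best embedding size up to an absolute constant when $R\ge N$ or $L\ge N^2\log N$, and exactly the best even moments in the limit. For small modes, they can be exponentially better than Gaussian cores.

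Two questions remain open. When $R<N$ and $L<N^2\log N$, our bounds on the embedding size may differ by a factor $O(e^{16N/R})$. When the modes are small, our general lower bound applies only after merging modes, and we do not know the best rank $R$ map.

## References

[1] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.

[2] S. Bamberger, F. Krahmer, R. Ward. Johnson–Lindenstrauss embeddings with Kronecker structure. arXiv:2106.13349, 2021.

[3] Z. Bujanović, D. Kressner, H. Olić. Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.

[4] C. Camaño, E. Epperly, R. Meyer, J. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.

[5] P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

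[6] G. Dai, Y. He, K. Wang, Y. Zhu. Concentration of bounded sparse chaoses and sparse Khatri–Rao embeddings. arXiv:2609.28875, 2026.

[7] M. Eaton. A note on symmetric Bernoulli random variables. *Ann. Math. Statist.* 41, 1970.

[8] B. Efron. Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1969.

[9] D. Fuk, S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 1971.

[10] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[11] D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. RANDOM, 2011.

[12] R. Meyer, W. Swartworth, D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. ICML, 2025.

[13] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

[14] F. Ouimet, D. Greaves. A proof of the strong Gaussian product inequality conjecture. arXiv:2609.20234, 2026.

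[15] B. Rakhshan, G. Rabusseau. Tensorized random projections. AISTATS, 2020.

[16] B. Rakhshan, G. Rabusseau. Rademacher random projections with tensor networks. arXiv:2110.13970, 2021.
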